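\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{String Stability towards the Leader:\\ a Short Proof by Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a chain of identical double integrators under nearest-neighbor PD control, with positive gains that are $\alpha$ times as large towards the follower as towards the predecessor. Farnam and Sarlette proved that, for large enough $\alpha$, the chain is $(L_2,l_2)$ string stable with respect to disturbances confined to a fixed number of leading vehicles. We give a short and elementary proof: after a geometric rescaling of the spacing errors, one inner product reduces the whole chain to a scalar polynomial of degree two. The proof works for every $\alpha>1$, yields an explicit gain, and establishes closed-loop stability at the same time. We also show that the threshold $\alpha>1$ cannot be lowered.
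\end{abstract}


\section{Introduction}\label{sec:intro}

In a \emph{vehicle chain}, each vehicle regulates its distance to its neighbors from local measurements. Even when every finite chain is stable, the effect of a disturbance on the spacing errors may grow without bound with the length $N$ of the chain. String stability \cite{SH} excludes such growth. Its $(L_2,l_2)$ version asks for an $N$-independent gain when squared signals are both integrated over time and summed over the vehicles.

For double integrators with identical linear controllers and relative measurements only, this is a demanding requirement. It fails when each vehicle follows its predecessor \cite{SPH}. With symmetric coupling to both neighbors, the response of each single spacing error to the leader can be bounded uniformly \cite{YS}, but the $(L_2,l_2)$ gain is still unbounded \cite{SPH,BH}. Giving proportionally more weight to the predecessor produces an $N$-independent stability margin \cite{HB}, together with an amplification that is exponential in $N$ \cite{TVS,HMHS}.

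Farnam and Sarlette \cite[Theorem 3]{FS} obtained a positive result with the opposite asymmetry. If the PD gains towards the follower are $\alpha$ times those towards the predecessor, with $\alpha$ large enough, then the chain is $(L_2,l_2)$ string stable for disturbances confined to the first $\bar k$ positions, $\bar k$ being independent of $N$. Their proof partially inverts the dynamics with two irrational transfer functions, which describe flows along the chain. It then controls a complex square root in the right half plane, solves a coupled system for the two ends of the chain, and estimates separately the first, last and interior errors. It is written out for $\bar k=1$. We are not aware of another proof.

The present paper proves this theorem without inverting the dynamics. The tools are a change of variables, the Cauchy--Schwarz inequality and Parseval's equality. Besides being shorter, the argument has two benefits:\newline
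(i) it treats all $\bar k$ at once, and it includes the stability of the error dynamics, whose full proof is omitted in \cite{FS};\newline
(ii) it holds for every $\alpha>1$, which is the exact range, and its constant is explicit.\newline
As in \cite{FS}, no $N$-independent gain is claimed for disturbances placed arbitrarily along the chain.

The ingredients are known. Symmetrizing a tridiagonal matrix by a diagonal scaling is classical; physicists know it as the imaginary gauge transformation \cite{HN}. Taking an inner product to reduce a quadratic matrix polynomial to a scalar one is standard in vibration theory \cite{TM}. For platoons, the eigenvalue bound $(\sqrt\alpha-1)^2$ appears in \cite{HB,TVS}, our scalar polynomial is the modal characteristic polynomial of \cite{HB}, and a geometric scaling serves to locate eigenvalues in \cite[Appendix A]{HMHS}. The closest work is that of Herman, Knorn and Ahl\'en \cite[Section 4.1]{HKA}, whose Hamiltonian carries the same geometric weights as ours. They treat a dominant predecessor, so their weights decrease along the chain, and their disturbance bound is exponential in $N$. Our observation is that for a dominant follower the weights \emph{increase}. The weighted norm then dominates the plain norm of the errors, while it is comparable to the plain norm for disturbances near the leader. An elementary estimate in the weighted norm therefore gives the whole theorem.

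Section \ref{sec:model} recalls the model and Section \ref{sec:proof} gives the complete proof. Section \ref{sec:other}, which that proof does not need, discusses other tunings.


\section{Model description}\label{sec:model}

\subsection{String stability}

For $Z\in\mathbb{C}^N$ we write $|Z|$ for the Euclidean norm and $Z^*$ for the conjugate transpose. The $(L_2,l_2)$ norm of a signal $y(t)$ with components $y_k(t)$ is given by
$$\Vert y\Vert_2^2=\sum_k \Vert y_k\Vert_2^2=\sum_k\int_{-\infty}^{+\infty}|y_k(t)|^2\,dt\, .$$
We consider a family of linear systems indexed by $N$, with square integrable disturbance input $d$ and error output $e$. Norm bounds always refer to the forced response, i.e.~to zero initial errors.
\vspace{2mm}

\noindent\textbf{Definition:} \emph{The family is $(L_2,l_2)$ string stable with respect to a class of disturbances if, given $\epsilon>0$, one can find $\delta>0$ independent of $N$ such that $\Vert e\Vert_2<\epsilon$ whenever $d$ is in that class and $\Vert d\Vert_2<\delta$.}

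\subsection{Vehicle chain}

The vehicles are numbered from $0$ (the leader) to $N$ and obey
\begin{equation}\label{eq:plant}
\ddot x_k=u_k+d_k\, ,\qquad k=0,1,\dots,N\, ,
\end{equation}
with control $u_k$ and disturbance $d_k$. The desired distances are absorbed in the positions $x_k$, so the spacing errors are $e_k=x_{k-1}-x_k$ for $1\le k\le N$. For the same indices we put $d'_k=d_{k-1}-d_k$, and note that $\Vert d'\Vert_2\le 2\Vert d\Vert_2$. The class of disturbances considered in \cite{FS} and here is
\begin{equation}\label{eq:class}
d'_k=0\quad\text{for all } k>\bar k\, ,
\end{equation}
where $\bar k\ge1$ does not depend on $N$. It contains all disturbances acting only on vehicles $0,\dots,\bar k-1$.

\subsection{The asymmetric controller}

With the convention $e_0=e_{N+1}=0$, the controller of \cite{FS} reads
\begin{equation}\label{eq:control}
u_k=a_1e_k+b_1\dot e_k-a_2e_{k+1}-b_2\dot e_{k+1}\, ,\qquad k=0,1,\dots,N\, ,
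\end{equation}
where $a_1,b_1,a_2,b_2>0$ do not depend on $N$. Let $p_i=a_i+b_is$. Subtracting consecutive equations \eqref{eq:plant} gives, in the Laplace domain,
\begin{equation}\label{eq:error}
(s^2+p_1+p_2)\,e_k-p_1e_{k-1}-p_2e_{k+1}=d'_k\, ,\qquad k=1,\dots,N\, .
\end{equation}
We abbreviate this as $S(s)E=D'$, with column vectors $E=(e_1,\dots,e_N)$ and $D'=(d'_1,\dots,d'_N)$. The eigenvalues of this system, with state $(e,\dot e)$, are the values of $s$ at which $S(s)$ is singular. It is \emph{stable} if they all have negative real part.

The tuning of \cite[Lemma 2(c) and Theorem 3]{FS} is $p_1=\frac{\kappa}{1+\alpha}(a+bs)$ and $p_2=\alpha p_1$, with $a,b,\kappa>0$ fixed and $\alpha$ sufficiently large. It is a special case of
\begin{equation}\label{eq:tuning}
p_2=\alpha\,p_1\, ,\qquad \alpha>1\, ,\qquad a_1,b_1>0\, ,
\end{equation}
which is all that we assume in the next section.


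\section{Proof of string stability towards the leader(s)}\label{sec:proof}

\subsection{Analysis I: reduction to a scalar equation}

Fix $s\in\mathbb{C}$ and vectors $E\ne0$ and $D'$ in $\mathbb{C}^N$ with $S(s)E=D'$. Define $Z,W\in\mathbb{C}^N$ by
\begin{equation}\label{eq:scale}
z_k=\rho^{k-1}e_k\, ,\qquad w_k=\rho^{k-1}d'_k\, ,\qquad \rho=\sqrt\alpha\, ,
\end{equation}
and let $z_0=z_{N+1}=0$. After multiplication by $\rho^{k-1}$, equation \eqref{eq:error} becomes symmetric:
$$s^2z_k+p_1\big[(1+\rho^2)z_k-\rho\,(z_{k-1}+z_{k+1})\big]=w_k\, .$$
Multiplying by $\bar z_k$ and summing over $k$ gives
\begin{equation}\label{eq:key}
(s^2+\lambda b_1s+\lambda a_1)\,|Z|^2=Z^*W\, ,
\end{equation}
where
$$\lambda=1+\rho^2-2\rho\re\tau\, ,\qquad \tau=\frac{1}{|Z|^2}\sum_{k=2}^N\bar z_kz_{k-1}\, .$$
By Cauchy--Schwarz, $|\tau|\le1$. So although $\lambda$ depends on $Z$, it is always real and satisfies
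$$\lambda\ \ge\ \mu:=(\sqrt\alpha-1)^2>0\, .$$

\subsection{Analysis II: bounding the scalar polynomial}

\noindent\textbf{Lemma 1:} \emph{For every real $\lambda\ge\mu$, both roots of $h(s)=s^2+\lambda b_1s+\lambda a_1$ have negative real part, and}
\begin{equation}\label{eq:c}
|h(j\omega)|\ \ge\ c:=\min\Big\{\,\mu a_1/2\, ,\ \mu b_1\sqrt{\mu a_1/2}\,\Big\}\qquad\text{\emph{for all} }\omega\in\mathbb{R}\, .
\end{equation}

\noindent\emph{Proof:} The first claim holds for any quadratic with positive coefficients. If $\omega^2\le\mu a_1/2$, then the real part $\lambda a_1-\omega^2$ of $h(j\omega)$ is at least $\mu a_1/2$. Otherwise, its imaginary part $\lambda b_1\omega$ has modulus at least $\mu b_1\sqrt{\mu a_1/2}$. \hfill$\square$

\subsection{Analysis III: conclusion}

\noindent\textbf{Theorem 2:} \emph{Consider the chain \eqref{eq:plant}, \eqref{eq:control} with the tuning \eqref{eq:tuning}, and let $c$ be as in \eqref{eq:c}. For every $N$, the error dynamics is stable, and every disturbance with $d'_k=0$ for all $k>\bar k$ gives}
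\begin{equation}\label{eq:main}
\Vert e\Vert_2\ \le\ \frac{\alpha^{(\bar k-1)/2}}{c}\,\Vert d'\Vert_2\ \le\ \frac{2\,\alpha^{(\bar k-1)/2}}{c}\,\Vert d\Vert_2\, .
\end{equation}
\emph{Hence, for each fixed $\bar k$, the family is $(L_2,l_2)$ string stable with respect to the class \eqref{eq:class}.}
\vspace{2mm}

\noindent\emph{Proof:} If $S(s)E=0$ with $E\ne0$, then \eqref{eq:key} holds with $W=0$, and $\re s<0$ by Lemma 1. This proves stability.

The Fourier transforms of $e$ and $d'$ are therefore related by $S(j\omega)E=D'$. At each frequency, \eqref{eq:key} and Lemma 1 give $c\,|Z|^2\le|Z|\,|W|$. Thus $|Z|\le|W|/c$, which is also true when $E=0$. Squaring, integrating over $\omega$ and applying Parseval's equality, we get
\begin{equation}\label{eq:weighted}
\sum_{k=1}^N\alpha^{k-1}\Vert e_k\Vert_2^2\ \le\ \frac1{c^2}\sum_{k=1}^N\alpha^{k-1}\Vert d'_k\Vert_2^2\, .
\end{equation}
Since $\alpha>1$, the left side is at least $\Vert e\Vert_2^2$, and under \eqref{eq:class} the right side is at most $c^{-2}\alpha^{\bar k-1}\Vert d'\Vert_2^2$. \hfill$\square$
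\vspace{2mm}

Keeping a single term on the left of \eqref{eq:weighted} also shows that, under \eqref{eq:class}, the errors decay geometrically along the chain: $\Vert e_k\Vert_2\le c^{-1}\alpha^{(\bar k-k)/2}\Vert d'\Vert_2$. Moreover, \eqref{eq:weighted} itself does not rely on \eqref{eq:class}. It thus covers disturbances on all vehicles that decay fast enough in $k$ to keep its right side bounded, a type of extension suggested in the conclusion of \cite{FS}.


\section{Other tunings}\label{sec:other}

We first check that the condition $\alpha>1$ cannot be relaxed.
\vspace{2mm}

\noindent\textbf{Proposition 3:} \emph{Consider the controller \eqref{eq:control} with positive gains and $a_2\le a_1$. For each $N$ such that the error dynamics is stable, the $(L_2,l_2)$ gain from $d_0$ to $e$ is at least $\sqrt N/(2a_1)$.}
\vspace{2mm}

\noindent\emph{Proof:} The gain is at least its value at zero frequency, which is $|E|$ for $S(0)E=(1,0,\dots,0)$. Put $v_0=1/a_1$ and $v_k=e_k$ for $1\le k\le N+1$. The equations become
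$$a_2(v_k-v_{k+1})=a_1(v_{k-1}-v_k)\, ,\qquad k=1,\dots,N\, .$$
The $N+1$ differences $v_k-v_{k+1}$ thus form a geometric progression with ratio $a_1/a_2\ge1$ and sum $1/a_1$, so they are positive and nondecreasing. As $e_k$ is the sum of the last $N+1-k$ of them, we have $e_k\ge\frac{N+1-k}{(N+1)a_1}$. Hence $\sqrt N\,|E|\ge\sum_ke_k\ge N/(2a_1)$. \hfill$\square$
\vspace{2mm}

The simulations in \cite{FS} use $a_1=b_1=1$, $a_2=10$ and $b_2=100$. These gains are not proportional, so the proof in \cite{FS} does not apply to them. A small variation of Section \ref{sec:proof} does.
\vspace{2mm}

\noindent\textbf{Proposition 4:} \emph{Consider the controller \eqref{eq:control} with positive gains such that $1<a_2/a_1<(b_2/b_1)^2$. Then the conclusions of Theorem 2 hold with $\alpha=a_2/a_1$ and some $c>0$ that depends only on the four gains.}
\vspace{2mm}

\noindent\emph{Proof:} The scaling \eqref{eq:scale} now turns \eqref{eq:error} into
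$$(s^2+p_1+p_2)z_k-\rho\, p_1z_{k-1}-\rho^{-1}p_2z_{k+1}=w_k\, .$$
Since $\rho a_1=a_2/\rho=\sqrt{a_1a_2}$, the same inner product gives $h(s)|Z|^2=Z^*W$ with $h(s)=s^2+Bs+A$ and
$$A=a_1+a_2-2\sqrt{a_1a_2}\,\re\tau\, ,\qquad B=b_1+b_2-\rho\, b_1\tau-\rho^{-1}b_2\bar\tau\, .$$
Here $A$ is real. From $|\tau|\le1$ and $1<\rho<b_2/b_1$ we obtain
$$A\ge A_0:=(\sqrt{a_2}-\sqrt{a_1})^2>0\, ,\qquad \re B\ge B_0:=(\rho-1)(b_2/\rho-b_1)>0\, ,$$
as well as $|B|\le B_1:=(\rho+1)(b_2/\rho+b_1)$. Define $r>0$ by $r^2+B_1r=A_0/2$, and let $\re s\ge0$. If $|s|\le r$, then $|h(s)|\ge A_0/2$. Otherwise,
$$|h(s)|\ \ge\ |s|\,\re\,(s+B+A/s)\ \ge\ rB_0\, .$$
So $|h(s)|\ge c:=\min\{A_0/2,\,rB_0\}$ on the closed right half plane. This replaces Lemma 1 in the proof of Theorem 2, and the rest is unchanged. \hfill$\square$


\section{Conclusion}

With proportional PD gains that favor the follower, a geometric rescaling turns the error dynamics into a symmetric spring-damper system whose stiffness and damping are bounded below independently of $N$. The theorem of Farnam and Sarlette follows, because undoing the rescaling costs only the factor $\alpha^{(\bar k-1)/2}$ when the disturbances are confined to the first $\bar k$ positions. Among proportional tunings, the chain is both stable for all $N$ and string stable for such disturbances exactly when $\alpha>1$. For general positive gains we have given a necessary condition, $a_2>a_1$, and a sufficient one, $1<a_2/a_1<(b_2/b_1)^2$. The remaining case $a_2>a_1$ with $b_2/b_1\le\sqrt{a_2/a_1}$ is not treated here.


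\end{document}
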